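\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1.} }{\hfill$\Box$\par\medskip}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Random two-layers ReLU networks have robust inputs of constant margin, and tanh networks have none}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cherapanamjeri, Gidel and Tachet des Combes proved that, on a random two-layers network in dimension $d$, a fixed input has margin $O(1)$ and loses its label after a gradient step of length $O(1)$. We ask whether \emph{every} input of margin $O(1)$ is this fragile. For overcomplete networks the answer depends on the activation. For tanh, sigmoid, softplus and GELU, one gradient step succeeds at all such inputs simultaneously. For the cosine, the most robust of them requires a perturbation of norm $d^{1/4}$, up to a logarithm. For the ReLU, some of them withstand every perturbation of norm $c\sqrt d$, a constant fraction of the norm of the input.
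\end{abstract}

\section{Introduction}
Consider the random network
\begin{equation}\label{eq:f}
f(x)=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot x),
\end{equation}
where the weights $w_\ell\sim\cN(0,\frac1d\mI_d)$ and the uniform signs $a_\ell$ are all independent. An \emph{input} is a point of norm $\sqrt d$. Its \emph{margin} is $|f(x)|$ and its \emph{robust radius} is
\[
\rad(x)=\inf\{\|\delta\|:\ \delta\in\R^d,\ \sign f(x+\delta)\ne\sign f(x)\}.
\]
By \cite{BCGT}, an input chosen independently of the network has margin and robust radius $O(1)$, for smooth activations and for the ReLU alike. The reason is that $f$ is nearly linear around such an input, with a slope of order one.

We exchange the quantifiers. \emph{Once the network is drawn, does every input of small margin have a nearby adversarial example?} In other words, can the output of the network be trusted as a measure of the distance to its decision boundary? This question separates activations that behave identically at a fixed input. Call $\psi$ \emph{smooth} if it is $C^3$ and not affine, with $\psi',\psi'',\psi'''$ bounded. For such $\psi$ and $Z\sim\cN(0,1)$, set
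\[
r_\psi=\frac{\E[\psi''(Z)^2]}{\E[\psi'(Z)^2]}.
\]

\begin{theorem}\label{thm:one}
Let $\psi$ be smooth with $r_\psi<1$. There are $c,C_1,C_2,C_3>0$ depending on $\psi$ such that, for $d\ge C_1$ and $k\ge C_1d$, with probability at least $1-e^{-cd}$, every input with $0<|f(x)|\le c\sqrt d$ satisfies
\[
\sign f(x+\delta)=-\sign f(x)\qquad\text{for }\delta=-C_2f(x)\nabla f(x).
\]
Furthermore $c|f(x)|\le\rad(x)\le\|\delta\|\le C_3|f(x)|$.
\end{theorem}
The hypothesis holds for tanh, sigmoid, softplus and GELU, as we check at the end of Section \ref{sec:one}.

\begin{theorem}\label{thm:quarter}
Let $\psi$ be smooth with $r_\psi<e^2$. There are $c,C>0$ depending on $\psi$ such that, for $d\ge C$ and $k\ge Cd$, with probability at least $1-e^{-cd}$, every input with $0<|f(x)|\le c\sqrt d$ satisfies
\[
\rad(x)\le Cd^{1/4}\sqrt{|f(x)|}.
\]
If in addition $\psi$ is even and $k\ge Cd\log d$, then with probability at least $1-C/d$, for every $m\in(0,c\sqrt d]$ there is an input with
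\[
f(x)=m\qquad\text{and}\qquad\rad(x)\ge c\,d^{1/4}\,\frac{m}{(m+\sqrt{\log d})^{1/2}}.
\]
\end{theorem}
The two bounds match for $m\ge\sqrt{\log d}$. For $\psi(t)=\cos(\nu t)$ one has $r_\psi=\nu^2\coth(\nu^2)$, which tends to $1$ as $\nu\to0$. So the threshold $1$ in Theorem \ref{thm:one} cannot be raised.

Our main result is that, for the ReLU, a constant margin is compatible with a robust radius proportional to $\|x\|$.

\begin{theorem}\label{thm:relu}
Let $\psi(t)=\max(0,t)$. There are absolute constants $c,C>0$ such that, for $\gamma\in(0,1)$, $d\ge C\log(2/\gamma)$ and $k\ge Cd$, with probability at least $1-\gamma$ there is an input $x$ with
\[
0<f(x)\le C\sqrt{\log(2/\gamma)}\qquad\text{and}\qquad f(x+\delta)\ge\frac{f(x)}2\quad\text{for all }\|\delta\|\le c\sqrt d.
\]
\end{theorem}
This input has the margin of a typical input, yet no attack of norm $c\|x\|$ changes its label. The proof is not constructive, and its constants are far too extreme to say anything about practical sizes. None of the three theorems restricts the width from above. We leave open the case of smooth activations with $r_\psi\ge e^2$.

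\subsection{Related works}
Gradient attacks on random networks were analyzed by Daniely and Schacham \cite{DS} for shrinking widths, and in \cite{BCGT} for \eqref{eq:f} with subexponential width. Bartlett, Bubeck and Cherapanamjeri \cite{BBC} treated deep ReLU networks. Montanari and Wu \cite{MW} allowed general activations and arbitrarily large widths, and Daniely and Mehalel \cite{DM} treated convolutional networks. Lower bounds on the robust radius appear in \cite{DKL}. All these results fix the input before drawing the network. Theorem \ref{thm:one} removes this restriction for the usual smooth activations, and the other two theorems show that it cannot be removed in general. The inputs in Theorem \ref{thm:quarter} have an uninformative gradient, a phenomenon known in defended networks as gradient masking \cite{ACW}.

At infinite width, the restriction of $f$ to the sphere is a spherical spin glass, a connection pointed out in \cite{BCGT}. There $r_\psi<1$ is the known condition for \emph{topological trivialization} \cite{Fyo,BCNS}. Huang and Sellke \cite{HS} showed that it also controls approximate critical points. Lemma \ref{lem:gradient} below is a finite-width counterpart of their result, and the idea of excluding approximate critical points by a Kac--Rice type first moment is theirs. Mean numbers of critical points were computed in \cite{AB} for mixed spin glasses, and in \cite{MBB,LBF} for sums of ridge functions. A large mean does not imply existence, which is what our lower bounds require.

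For existence we use quiet planting \cite{ACO,KZ}. The second moment method was applied to critical points of spin glasses by Subag \cite{Sub}. Combining a second moment with concentration goes back to Frieze \cite{Fri}, and was used in \cite{MSS} to find stable local optima on random graphs. Our Hermite computation for a hidden direction follows \cite{DKS}.

\subsection{The landscape around the most robust inputs}\label{sec:landscape}
This subsection is heuristic. The Hessian of a smooth network has norm of order $d^{-1/2}$. A margin of order one is therefore lost at distance $1$ along a slope, and at distance $d^{1/4}$ from a saddle. At a stable local minimum it survives up to distance of order $\sqrt d$. The three theorems correspond to these three shapes.

The Kac--Rice formula predicts about $r_\psi^{d/2}$ places where the gradient nearly vanishes. At such a place the Hessian is a Wigner-like matrix plus a random multiple of the identity. Making it positive costs a factor $e^{-2d}$ in probability and gains a factor $e^d$ in the determinant. This explains the thresholds $1$ and $e^2$.

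At angular resolution $\theta$, the ReLU looks like a smooth activation with $r_\psi\approx1/\theta$. This suggests many stable minima once $\theta$ is a small constant. The obstacle is the identity $\max(0,t)=(t+|t|)/2$. The network has a linear part, shared by all inputs, whose gradient is as large as that of the remaining part. At a minimum of small height the two gradients must nearly cancel. The mean number of minima could thus be dominated by rare networks with a small linear part, and we have to show that cancellation is possible in a typical one.

\subsection{Proof strategy}
For the upper bounds, one point with a small gradient forces the gradient, on a whole cap around it, into an ellipsoid determined by the Hessian. We compare the volumes of the cap and of the ellipsoid. The random signs $a_\ell$ make the relevant determinant easy to bound at finite width.

For the lower bounds, we modify the law of the weights so that a random hidden input has the desired landscape. If the likelihood ratio has a moderate second moment, then a typical weight matrix is close to one with such an input. For the ReLU, we spread the cancellation of the linear part over many Hermite degrees. Lemma \ref{lem:budget} shows that the entropy of the sphere pays for this, with a few percent to spare.

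\subsection{Scaling and Gaussian tools}
Let $G$ be the $k\times d$ standard Gaussian matrix with rows $g_\ell=\sqrt d\,w_\ell$, and put
\[
H(x)=\frac{f(\sqrt d\,x)}{\sqrt d}=\frac1{\sqrt{kd}}\sum_\ell a_\ell\psi(g_\ell\cdot x),\qquad\eps=\sqrt{\frac dk},\qquad\Lambda(q)=\log\frac1{1-q^2}.
\]
Inputs are now unit vectors. Constants $c,C$ may depend on $\psi$ and change from line to line. We always choose $\eps$ and $1/d$ last, small enough in terms of all other constants. The norm of a matrix is its operator norm unless marked otherwise.

We use three standard facts (see \cite{BLM} for the concentration inequalities in this paper). First, $\|G\|\le3\sqrt k$ with probability at least $1-e^{-k/2}$. Second, if $t,t'$ are standard Gaussians with correlation $q$, the orthonormal Hermite polynomials satisfy $\E[h_p(t)h_{p'}(t')]=q^p\one\{p=p'\}$. Third, if $X_\ell$ are independent and $\E|X_\ell|^p\le p!\,\sigma^2\tau^{p-2}$ for all integers $p\ge2$, then Bernstein's inequality gives
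\begin{equation}\label{eq:bern}
\P\Big(\frac1{\sqrt{kd}}\Big|\sum_\ell(X_\ell-\E X_\ell)\Big|>C(\sigma\sqrt u+\tau\eps u)\Big)\le2e^{-ud}.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $X$ be a continuous random function on a ball of radius at most $2$ and dimension at most $d$. Assume $\P(|X(y)-X(z)|>u\|y-z\|)\le2e^{-ud}$ for all $y,z$ and $u\ge1$. Then with probability at least $1-e^{-10d}$, we have $|X(y)-X(z)|\le C\|y-z\|^{1/2}$ for all $y,z$.
\end{lemma}
\begin{proof}
Take $2^{-j}$-nets $N_j$ of size at most $(5\cdot2^j)^d$. With the stated probability, a union bound gives $|X(y)-X(z)|\le C(j+1)\|y-z\|$ for all $j\ge0$ and $y,z\in N_j\cup N_{j+1}$. For general $y,z$, choose $j$ with $2^{-j}$ comparable to $\|y-z\|$ and telescope along the nets. The result is at most $C\sum_{i\ge j}(i+1)2^{-i}\le C2^{-j/2}$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\mathcal E$ be a closed set of matrices. Suppose $L=L(G)\ge0$ satisfies $\E[L\one_{\mathcal E}]\ge1/2$ and $\E L^2\le\Gamma$. Then with probability at least $1-\gamma$, the matrix $G$ is within Frobenius distance $\sqrt{2\log(4\Gamma)}+\sqrt{2\log(1/\gamma)}$ of $\mathcal E$.
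\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $\P(\mathcal E)\ge1/(4\Gamma)$. Apply Gaussian concentration, in both tails, to the distance to $\mathcal E$.
\end{proof}

To plant a small gradient we shrink the columns of $G$ in one direction. For a subspace $V\subset\R^d$ with orthogonal projection $P_V$, and $v\in\R^k$ with $\|v\|<1$, let
\[
D_{V,v}=(1-\|v\|^2)^{-\dim V/2}\exp\Big(-\frac{\|P_VG^\top v\|^2}{2(1-\|v\|^2)}\Big).
\]
Under this density, the images by $G$ of an orthonormal basis of $V$ are i.i.d.\ $\cN(0,\mI-vv^\top)$.

\begin{lemma}\label{lem:pair}
Let $V\cap V'$ have codimension one in both $V$ and $V'$, and let $\mathcal F$ be generated by the restriction of $G$ to $(V\cap V')^\perp$. If $v,v'$ are $\mathcal F$-measurable and $\|v\|^2,\|v'\|^2\le1-s$, then
\[
\E[D_{V,v}D_{V',v'}\mid\mathcal F]\le s^{-1}e^{d\Lambda(v\cdot v')/2}.
\]
\end{lemma}
\begin{proof}
Extend an orthonormal basis of $V\cap V'$ to bases of $V$ and of $V'$. Each of the two added vectors contributes a factor at most $s^{-1/2}$. With $\Sigma=\mI-vv^\top$ and $\Sigma'=\mI-v'v'^\top$, each common vector contributes the Gaussian integral $\det(\Sigma+\Sigma'-\Sigma\Sigma')^{-1/2}=(1-(v\cdot v')^2)^{-1/2}$.
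\end{proof}

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}
In this section and the next, $\psi$ is smooth, $A=\E\psi'(Z)^2$, $B=\E\psi''(Z)^2$ and $n=d-1$.

\begin{lemma}\label{lem:hess}
With probability at least $1-Ce^{-d}$, for all $x,y$ of norm at most $2$,
\[
\|\nabla H(x)\|+\|\nabla^2H(x)\|\le C,\qquad\|\nabla^2H(x)-\nabla^2H(y)\|\le C(\|x-y\|^{1/2}+\eps).
\]
\end{lemma}
\begin{proof}
Fix a unit vector $u$ and write $(g_\ell\cdot u)^2=c_\ell+c'_\ell$, where $c_\ell=\min((g_\ell\cdot u)^2,1/\eps)$. Since $\E e^{c'_\ell/4}\le1+\sqrt2e^{-1/(4\eps)}\le1+C\eps^2$, we have $\sum_\ell c'_\ell\le Cd$ with probability at least $1-e^{-10d}$. On this event, for all $x$, the quantity $u^\top\nabla^2H(x)u$ is within $C\eps$ of
\[
X(x)=\frac1{\sqrt{kd}}\sum_\ell a_\ell c_\ell\psi''(g_\ell\cdot x).
\]
The increments of $X$ are centered and satisfy \eqref{eq:bern} with $\sigma=C\|x-y\|$ and $\tau=\sigma/\eps$. Thus Lemma \ref{lem:chain} applies to $X/C$. Also $|X(0)|\le C$ with probability at least $1-e^{-10d}$, by \eqref{eq:bern}. A union bound over $u$ in a $1/4$-net of size $9^d$ proves both Hessian bounds. The gradient bound follows since $\nabla H(0)\sim\cN(0,\psi'(0)^2\mI/d)$.
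\end{proof}

For a $k\times n$ matrix $U$ and $b\in\R^k$, write $M(U,b)=U^\top\diag(a_\ell b_\ell)U/\sqrt{kd}$.

\begin{lemma}\label{lem:det}
Let $U$ be independent of $a$, with i.i.d.\ $\cN(0,\Sigma)$ columns and $\Sigma\preceq\mI$. If $\|b\|^2\le\beta k$ and $\kappa>0$, then
\[
\E|\det(M(U,b)+i\kappa\mI)|^2\le Cd^3(\beta/e)^ne^{2\kappa d/\sqrt\beta}.
\]
\end{lemma}
\begin{proof}
Let $U_S$ consist of the rows of $U$ indexed by $S$. Expanding in principal minors,
\[
\det(M(U,b)+i\kappa\mI)=\sum_{|S|\le n}(i\kappa)^{n-|S|}\det(U_SU_S^\top)\prod_{\ell\in S}\frac{a_\ell b_\ell}{\sqrt{kd}}.
\]
The signs make these terms orthogonal in $L^2$. Let $|S|=n-j$. Then $\det(U_SU_S^\top)$ is distributed as $\det\Sigma_{SS}\le1$ times a product of independent variables $\chi^2_n,\dots,\chi^2_{j+1}$. Its second moment is at most $n!(n+2)!/(j!)^2$. The sum of $\prod_{\ell\in S}b_\ell^2$ over these $S$ is at most $(\beta k)^{n-j}/(n-j)!$, and $n!/(n-j)!\le d^j$. The total is therefore at most
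\[
(n+2)!\,(\beta/d)^n\sum_{j\ge0}\frac{(\kappa^2d^2/\beta)^j}{(j!)^2}\le(n+2)!\,(\beta/d)^ne^{2\kappa d/\sqrt\beta}.
\]
Stirling's formula gives the claim.
\end{proof}

\begin{lemma}\label{lem:gradient}
If $r_\psi<1$, there is $s>0$ depending on $\psi$ such that, with probability at least $1-e^{-cd}$, we have $\|\nabla H(x)\|>s^2$ for all unit $x$.
\end{lemma}
\begin{proof}
We choose a small $\kappa$, and then $s$ much smaller than $\kappa^4$. Call a unit vector $x_*$ \emph{bad} if $\|\nabla H(x_*)\|\le s^2$. Let $\mathcal G$ be the event that $\|G\|\le3\sqrt k$ and the conclusion of Lemma \ref{lem:hess} holds.

Fix a unit $x$. Let $P$ project onto $x^\perp\simeq\R^n$, let $t=Gx$, and let $U$ have rows $a_\ell Pg_\ell$. Then $a,t,U$ are independent and $U$ is standard Gaussian. Put $\hat A=\|\psi'(t)\|^2/k$ and $\hat B=\|\psi''(t)\|^2/k$. By Hoeffding's inequality, the event $\mathcal A_x=\{|\hat A-A|\le\kappa,\ |\hat B-B|\le\kappa\}$ fails with probability at most $4e^{-c\kappa^2k}$. On $\mathcal A_x$ define
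\[
v=\frac{\psi'(t)}{\|\psi'(t)\|},\qquad\tau=P\nabla H(x)=\sqrt{\hat A/d}\;U^\top v,\qquad M_0=M((\mI-vv^\top)U,\psi''(t)).
\]
Given $t$, the vector $\tau\sim\cN(0,\hat A\,\mI_n/d)$ is independent of $M_0$. The restriction of $\nabla^2H(x)$ to $x^\perp$ is $M=M(U,\psi''(t))$. On $\mathcal G\cap\mathcal A_x$,
\[
\|M-M_0\|\le C\|U\|\,\|U^\top v\|/\sqrt{kd}\le C\|\tau\|.
\]

Suppose that $\mathcal G\cap\mathcal A_x$ holds and that $\|x-x_*\|\le s$ for some bad $x_*$. Then $\|\tau\|\le Cs$, and $z=P(x-x_*)$ is within $s^2$ of $x-x_*$. Taylor's formula and Lemma \ref{lem:hess} give $\|\tau-M_0z\|\le Cs(\sqrt s+\eps)\le\kappa^2s$. Hence
\begin{equation}\label{eq:ellipsoid}
\|(M_0+i\kappa\mI)^{-1}\tau\|\le(1+\kappa)s.
\end{equation}
Let $\mathcal B_x$ be the intersection of \eqref{eq:ellipsoid} with $\mathcal A_x$. Condition \eqref{eq:ellipsoid} puts $\tau$ in an ellipsoid of volume at most $(2\pi e/n)^{n/2}((1+\kappa)s)^n|\det(M_0+i\kappa\mI)|$. Bounding the density of $\tau$ by its maximum, and then using Lemma \ref{lem:det} given $t$, we obtain
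\begin{equation}\label{eq:volume}
\P(\mathcal B_x)\le Ce^{C\kappa d}s^n(e/A)^{n/2}\,\E\big[|\det(M_0+i\kappa\mI)|\one_{\mathcal A_x}\big]\le Cd^{3/2}e^{C\kappa d}s^nr_\psi^{n/2}.
\end{equation}

If $\mathcal G$ holds and a bad point exists, then $\mathcal B_x\cup\mathcal A_x^c$ holds for all $x$ in a cap of chordal radius $s$. This cap projects onto an $n$-dimensional ball of radius $s\sqrt{1-s^2/4}$, so its normalized measure is at least $(s(1-s))^n/(2d)$. By Fubini's theorem,
\[
\P(\mathcal G\text{ holds and a bad point exists})\le Cd^{5/2}e^{C\kappa d}r_\psi^{n/2}+Cd(2/s)^ne^{-c\kappa^2k}.
\]
The first term is exponentially small for small $\kappa$, and the second for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Work on the events of Lemmas \ref{lem:hess} and \ref{lem:gradient}. Let $h=H(x)$ and $C_2=4/s^4$. For $|h|\le c$,
\[
H(x-C_2h\nabla H(x))=h-C_2h\|\nabla H(x)\|^2\,(1+O(C_2|h|)),
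\]
and this has the sign of $-h$ when $c$ is small. Since $\|\nabla H\|\le C$ on the ball of radius $2$, the step has length $O(|h|)$, and $H$ cannot vanish within distance $|h|/C$ of $x$. Multiply all lengths by $\sqrt d$.
\end{proof}

We now check the examples. For sigmoid and softplus, $|\psi''|<\psi'$ pointwise. For tanh, $r_\psi$ is the average of $4\tanh^2$ with weight $\cosh^{-4}(t)e^{-t^2/2}$. Dropping the Gaussian factor, which decreases in $|t|$, can only increase this average, and gives $4/5$. For GELU, $\psi(t)=tF(t)$ with $F$ the Gaussian distribution function. Here $B=\sqrt3/(2\pi)<1/3=\E F(Z)^2\le A$.

\section{Proof of Theorem \ref{thm:quarter}}
We first show that every point with a small gradient is a saddle.

\begin{lemma}\label{lem:edge}
Fix a small $\kappa>0$. Let $U$ be standard Gaussian and independent of $a$. Let $\|b\|_\infty\le\|\psi''\|_\infty$ and $\beta=\|b\|^2/k\in[B/2,2B]$. Then the probability that $M(U,b)$ has at most one eigenvalue below $-\kappa$ is at most $2e^{-(2-C\kappa)d}$.
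\end{lemma}
\begin{proof}
Let $u_\ell$ be the rows of $U$ and $c_\ell=a_\ell b_\ell/\sqrt{kd}$. Then $M(U,b)=\mu\mI+\bar M$, where $\mu=\sum_\ell c_\ell$ and $\bar M=\sum_\ell c_\ell(u_\ell u_\ell^\top-\mI)$. Condition on $a$.

Wick's formula writes $\E\tr\bar M^p$ as a sum over pairings of $2p$ Gaussian vectors in which no factor is paired with itself. A pairing groups the $p$ factors into $m$ cycles, of lengths $j\ge2$, and leaves $m'$ free coordinate indices. The cycles and the free indices are the vertices of a connected graph with $p$ edges, so $m+m'\le p+1$. A cycle of length $j$ has weight $\sum_\ell c_\ell^j=O(\eps^{j-2}d^{1-j})$. Thus the pairing contributes $O(d\eps^{p-2m})$. The pairings with $m=p/2$ give exactly the corresponding moment of a GOE matrix with off-diagonal variance $\beta/d$. By Wigner's theorem, the mean spectral measure of $\bar M$ approaches the semicircle law on $[-2\sqrt\beta,2\sqrt\beta]$ as $\eps\to0$ and $d\to\infty$, uniformly in $a,b$.

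Let $\varphi(y)=\min(1,(\kappa-2\sqrt\beta-y)_+)$. We have shown that $\E\tr\varphi(\bar M)\ge c_\kappa d$ for some $c_\kappa>0$. By the Hoffman--Wielandt inequality, $U\mapsto\tr\varphi(\bar M)$ is $C$-Lipschitz in Frobenius norm on $\{\|U\|\le3\sqrt k\}$. Gaussian concentration, applied to a Lipschitz extension with values in $[0,n]$, gives
\[
\P(\tr\varphi(\bar M)\le1)\le e^{-c'_\kappa d^2}+e^{-k/2}\le e^{-2d}.
\]
Outside this event $\bar M$ has two eigenvalues below $\kappa-2\sqrt\beta$, so the event in the statement forces $\mu\ge2\sqrt\beta-2\kappa$. Since $\sum_\ell c_\ell^2=\beta/d$, Hoeffding's inequality over $a$ bounds the probability of this by $e^{-(2-C\kappa)d}$.
\end{proof}

\begin{lemma}\label{lem:saddle}
If $r_\psi<e^2$, there is $s>0$ depending on $\psi$ such that the following holds with probability at least $1-e^{-cd}$. For every unit $x$ with $\|\nabla H(x)\|\le s^2$, there are unit vectors $u_+,u_-\perp x$ with $\pm u_\pm^\top\nabla^2H(x)u_\pm\ge s$.
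\end{lemma}
\begin{proof}
Since $H$ and $-H$ have the same law, it suffices to find $u_-$. Repeat the proof of Lemma \ref{lem:gradient}, now also requiring of a bad point that $\nabla^2H(x_*)\succeq-s\mI$ on $x_*^\perp$. On $\mathcal G\cap\mathcal A_x$, a bad point within distance $s$ of $x$ then gives $M_0\succeq-C(\sqrt s+\eps)\mI\succeq-\kappa\mI$. We add this last condition to $\mathcal B_x$.

The quadratic forms $M$ and $M_0$ agree on $\tau^\perp$. So the new condition implies that $M$ has at most one eigenvalue below $-\kappa$. Given $t$, Cauchy--Schwarz and Lemmas \ref{lem:det} and \ref{lem:edge} improve \eqref{eq:volume} to
\[
\P(\mathcal B_x)\le Cd^{3/2}e^{C\kappa d}s^n(r_\psi/e^2)^{n/2}.
\]
The rest of the proof is unchanged.
\end{proof}

For even activations such points do exist.

\begin{lemma}\label{lem:masked}
If $\psi$ is even and $k\ge Cd\log d$, then with probability at least $1-3/d$ some unit $x$ satisfies $|H(x)|+\|\nabla H(x)\|\le C\sqrt{(\log d)/d}$.
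\end{lemma}
\begin{proof}
Condition on signs with $|\sum_\ell a_\ell|\le\sqrt{2k\log d}$, an event of probability at least $1-2/d$. For a unit $x$, let $X=\psi'(Gx)$ and $v_x=\sqrt{1-1/d}\,(a_\ell X_\ell)_\ell/\|X\|$, with $v_x=0$ if $X=0$. Let $L_x=D_{x^\perp,v_x}$, and let $L$ be the average of $L_x$ over the sphere.

Under the density $L_x$, the vector $Gx$ is still standard Gaussian. So $H(x)$ and $x\cdot\nabla H(x)$ have second moments $O((\log d)/d)$. Given $Gx$, each coordinate of $\nabla H(x)$ in $x^\perp$ is centered with variance $\|X\|^2/(kd^2)\le C/d^2$. Let $\mathcal E$ be the set of matrices of norm at most $6\sqrt k$ for which the conclusion of the lemma holds. With a large enough constant in that conclusion, $\E[L\one_{\mathcal E}]\ge1/2$.

For the second moment, fix unit $x,y$ and let $q=x\cdot y$. Since $L_{-y}=L_y$, we may assume $0\le q<1$. Let $Y=\psi'(Gy)$, let $R=X\cdot Y/(\|X\|\|Y\|)$ (zero if undefined), and let $\rho=\E[X_1Y_1]/A$. The function $\psi'$ is odd and not linear, so its Hermite expansion gives $0\le\rho\le(1-c_0)q+c_0q^3$ for some $c_0\in(0,1]$. Hence $1-\rho^2\ge(1-q^2)(1+c_0q^2)$, and so $\Lambda(\rho)\le\Lambda(q)-c_0q^2/2$. We claim that
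\begin{equation}\label{eq:Rtail}
\P(\Lambda(R)>\Lambda(q)+u)\le Ce^{-cku}\qquad(0\le u\le1).
\end{equation}
For $q\le1/2$, Taylor's formula gives $\Lambda(R)\le\Lambda(\rho)+c_0q^2/2+C(R-\rho)^2$ when $|R-\rho|\le1/4$. The claim then follows from Hoeffding's inequality for $X\cdot Y$, $\|X\|^2$ and $\|Y\|^2$. For $q>1/2$, let $S$ be the empirical second moment matrix of the pairs $(X_\ell,(Y_\ell-X_\ell)/\sqrt{1-q})$, which are sub-Gaussian uniformly in $q$. Then
\[
1-R^2=\frac{(1-q)k^2\det S}{\|X\|^2\|Y\|^2},\qquad\det\E S=\frac{A^2(1-\rho^2)}{1-q}\ge A^2.
\]
Bernstein's inequality gives $\Lambda(R)\le\Lambda(\rho)+c_0/8\le\Lambda(q)$ with probability at least $1-Ce^{-ck}$. This proves \eqref{eq:Rtail}.

We have $\Lambda(v_x\cdot v_y)\le\min(\Lambda(R),\log d)$. Also $d^{d/2}e^{-ck}\le1$, by the assumption on $k$. Lemma \ref{lem:pair} and \eqref{eq:Rtail} therefore give
\[
\E[L_xL_y]\le Cd\,\min\big((1-q^2)^{-1},d\big)^{d/2}\le Cd^{5/2}(1-q^2)^{-(d-3)/2}.
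\]
For uniform $x,y$, the density of $q$ is at most $C\sqrt d(1-q^2)^{(d-3)/2}$. Hence $\E L^2\le Cd^3$. By Lemma \ref{lem:transfer}, with probability at least $1-1/d$ there is $G'\in\mathcal E$ with $\|G-G'\|_F\le C\sqrt{\log d}$. Since $\|G'\|\le6\sqrt k$, replacing $G'$ by $G$ changes $H(x)$ and $\nabla H(x)$ by at most $C\|G-G'\|_F/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quarter}]
Work on the events of Lemmas \ref{lem:hess} and \ref{lem:saddle}. Let $0<h=H(x)\le c$, the negative case being symmetric. If $\|\nabla H(x)\|>s^2$, a gradient step of length $O(h)$ changes the sign, as in Theorem \ref{thm:one}. Otherwise, orient $u_-$ so that $u_-\cdot\nabla H(x)\le0$. By Lemma \ref{lem:hess}, $H(x+tu_-)\le h-st^2/4$ for all $t\ge0$ below a small constant. This is negative at $t=3\sqrt{h/s}$, which proves the upper bound.

For the lower bound, take the point $x_0$ of Lemma \ref{lem:masked}, and let $\eta=C\sqrt{(\log d)/d}\le s^2$ be the bound given there. Lemmas \ref{lem:hess} and \ref{lem:saddle} give
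\[
\pm H(x_0\cos t+u_\pm\sin t)\ge st^2/4-2\eta
\]
for all $t\ge0$ below a small constant. So $H$ takes the value $h=m/\sqrt d$ at a unit vector $x$ within distance $C\sqrt{h+\eta}$ of $x_0$. There $\|\nabla H(x)\|\le C\sqrt{h+\eta}$. Therefore
\[
H(x+\delta)\ge h-C\sqrt{h+\eta}\,\|\delta\|-C\|\delta\|^2>0\qquad\text{for }\|\delta\|\le ch/\sqrt{h+\eta}.
\]
Multiply all lengths by $\sqrt d$.
\end{proof}

\section{Proof of Theorem \ref{thm:relu}}
After doubling $f$ we may take $\psi(t)=t+|t|$. The linear part of $H$ has gradient $G^\top a/\sqrt{kd}$. Given $a$, this vector is independent of $(\mI-aa^\top/k)G$, so we may resample it. Thus $H$ has the law of
\begin{equation}\label{eq:decouple}
H(y)=b\cdot y+\frac1{\sqrt{kd}}\sum_\ell a_\ell\big|g_\ell\cdot y+\eps a_\ell(b-b')\cdot y\big|,\qquad b'=\frac{G^\top a}{\sqrt{kd}},
\end{equation}
where $b\sim\cN(0,\mI/d)$ is independent of $(a,G)$. We use this form from now on. For fixed $a,b$, the value $H(y)$ is $\|y\|/\sqrt d$-Lipschitz in $G$ for the Frobenius norm.

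Let $\theta\in(0,1)$ be a small constant, chosen below. We condition on $a,b$ with $|\sum_\ell a_\ell|\le\theta\sqrt{kd}$ and $0.99\le\|b\|\le1.01$, which excludes probability at most $Ce^{-c\theta^2d}$. All estimates are uniform in such $a,b$. Put $\hat b=b/\|b\|$. Inside expectations, $\xi$ and $t$ are independent standard Gaussians.

For odd $p$, choose the sign of $h_p$ so that $s_p=\E[\sign(t)h_p(t)]>0$. Recall that
\[
\rho(q):=\sum_{p\text{ odd}}s_p^2q^p=\frac2\pi\arcsin q.
\]
Two random inputs have overlap $q$ with probability about $e^{-d\Lambda(q)/2}$. We spend half of this exponent on removing the gradient orthogonal to $b$, and slightly less than half on cancelling $b$. The next lemma contains both computations.

\begin{lemma}\label{lem:budget}
We have $\Lambda(\rho(q))\le\Lambda(q)/2$ for $|q|<1$. Moreover, there are a finite set $\mathcal P$ of odd integers $p\ge3$ and numbers $\bar\alpha_p>0$ such that
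\[
\sum_{p\in\mathcal P}\bar\alpha_ps_p\ge1.05\qquad\text{and}\qquad\sum_{p\in\mathcal P}\bar\alpha_p^2\frac{q^p}{1+q^p}\le0.24\,\Lambda(q)\quad\text{for }0\le q<1.
\]
\end{lemma}
\begin{proof}
The product formula for the cosine gives $\sqrt{1-q^2}=\cos(\pi\rho/2)\le1-\rho^2$, which is the first claim.

For $j\ge1$ let $\bar\alpha_{4j-1}^2=\bar\alpha_{4j+1}^2=0.9/(4j)$. The function $y^{1/3}/(1+y)$ is maximal at $y=1/2$, where it is less than $0.53$. For $p=4j\pm1\ge3j$ we get $q^p/(1+q^p)\le0.53\,q^{2j}$. So the second sum, taken over all $j$, is at most $0.2385\sum_jq^{2j}/j=0.2385\,\Lambda(q)$.

For $p=2i+1$, the arcsine series and Wallis' inequality give $s_p^2=\frac2{\pi p}\binom{2i}i4^{-i}\ge(\frac2{\pi p})^{3/2}$. By convexity of $p^{-3/4}$, the first sum over all $j$ is at least
\[
2\sqrt{0.9}\,(2/\pi)^{3/4}\,4^{-5/4}\sum_{j\ge1}j^{-5/4}>1.07,
\]
where we used $\sum_jj^{-5/4}\ge\frac12+\int_1^\infty y^{-5/4}dy=4.5$. Finitely many terms therefore suffice.
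\end{proof}

\paragraph{The planted law.} We choose constants $\eta,\lambda_0,K,\theta,\omega$ in this order, with $K$ large and the others in $(0,1)$ and small. A subscript $\theta$, as in $C_\theta$ or $O_\theta$, allows dependence on all of them. Other constants do not depend on $K,\theta,\omega$.

Choose a bounded odd Lipschitz function $\chi$, and bounded odd functions $\varphi_p$ with $\E[t\varphi_p(t)]=0$, such that
\[
\Psi_p(\xi,t)=-\chi(\xi)\varphi_p(t)\quad\text{is within $\eta$ of $-\xi h_p(t)$ in $L^2$},\qquad p\in\mathcal P.
\]
To obtain them, clip $\xi$ and $h_p$ at a high level, and correct the latter by a small multiple of $\sign(t)$. By Lemma \ref{lem:budget}, for small $\eta$ there is $\nu\in(0,1)$ such that $\alpha_p=\nu\bar\alpha_p$ and $\Phi_1=\sum_p\alpha_p\Psi_p$ satisfy
\begin{equation}\label{eq:cancel}
\E[\xi\sign(t)\Phi_1(\xi,t)]=-\|b\|.
\end{equation}
Let $\Phi_2(t)=K\theta^{-1/2}(\one\{|t|\le\theta\}-\P(|t|\le\theta))$. Fix a bounded even function $\Phi_3$ with $\E\Phi_3(t)=0$ and $\E[|t|\Phi_3(t)]=1$. For $|\lambda|\le\lambda_0$ put
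\[
\Phi(\xi,t)=\Phi_1(\xi,t)+\Phi_2(t)+\lambda\Phi_3(t).
\]
The first term will cancel $b$, the second will create a well, and the third will set its height. Note that $\E[\Phi\mid\xi]=\E[t\Phi\mid\xi]=0$.

Let $\sigma=\sum_{p\text{ odd}}(1-\omega)^{p+1}s_ph_p$. This is $1-\omega$ times an Ornstein--Uhlenbeck smoothing of the sign function. It is odd, Lipschitz and bounded by $1-\omega$. Choose $\omega$ so that $\E[\sigma(t)\sign(t)]\ge1-\theta^2/4$.

For a unit vector $x\perp b$, let $V=\{b,x\}^\perp$, $\xi_\ell=g_\ell\cdot\hat b$ and $t_\ell=g_\ell\cdot x$. Define
\[
\sigma_\ell=\sigma(t_\ell)-\eps a_\ell\,\E_t[\sigma(t)\Phi(\xi_\ell,t)],\qquad v_\ell=\frac{a_\ell\sigma_\ell}{\sqrt k},\qquad L_x=D_{V,v}\prod_\ell\big(1+\eps a_\ell\Phi(\xi_\ell,t_\ell)\big).
\]
For small $\eps$ we have $|\eps\Phi|\le1/2$ and $|\sigma_\ell|\le1-\omega/2$. Then $L_x$ is the density of a probability measure $\Q_x$, which can be sampled as follows. Draw independent pairs $(\xi_\ell,t_\ell)$ with densities $1+\eps a_\ell\Phi$ relative to the Gaussian law. Complete them to a matrix $\tilde G$ by an independent standard Gaussian map $\tilde U:V\to\R^k$. To obtain $G$, replace $\tilde U$ by
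\begin{equation}\label{eq:sample}
(\mI-vv^\top)^{1/2}\tilde U=\tilde U-\frac{vv^\top\tilde U}{1+\sqrt{1-\|v\|^2}}.
\end{equation}
The rows of $\tilde G$ are independent. For any function $F$ and $g\sim\cN(0,\mI_d)$,
\begin{equation}\label{eq:mean}
\frac1{\sqrt{kd}}\sum_\ell a_\ell F(\tilde g_\ell)\quad\text{has mean }\E[\Phi F(g)]+O(\theta\,|\E F(g)|)\text{ and variance at most }\frac{2\E F(g)^2}d,
\end{equation}
where $\Phi$ is evaluated at $(g\cdot\hat b,g\cdot x)$. In particular, the event
\[
T_x=\Big\{\frac1{\sqrt{kd}}\sum_\ell a_\ell\Psi_p(\xi_\ell,t_\ell)\le\E[\Phi\Psi_p]+\eta\ \text{ for all }p\in\mathcal P\Big\}
\]
has $\Q_x$-probability $1-O(1/d)$. Let $L$ be the average of $L_x\one_{T_x}$ over unit vectors $x\perp b$.

\begin{lemma}\label{lem:second}
If $\eta,\lambda_0$ are small, and $\theta$ is small in terms of $K$, then $\E L^2\le C_\theta$ for all $|\lambda|\le\lambda_0$.
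\end{lemma}
\begin{proof}
Fix unit $x,y\perp b$ with $q=x\cdot y\in(-1,1)$. In this proof primes mark quantities attached to $y$. Thus $t,t'$ have correlation $q$, while $\xi$ is common to $x$ and $y$.

\emph{The even terms.} Put $\Phi_0=\Phi_2+\lambda\Phi_3$. As $\E\chi=0$, the variables $\Phi_0,\Phi_0'$ are orthogonal to all $\Psi_p,\Psi_p'$. The functions $\Phi_2,\Phi_3$ contain only even Hermite degrees $p\ge2$, so $\E[\Phi_0\Phi_0']\le2\E[\Phi_2\Phi_2']+C\lambda_0^2q^2$. Next,
\[
\E[\Phi_2\Phi_2']\le\frac{K^2}\theta\P(|t|\le\theta,|t'|\le\theta)\le K^2\min\Big(1,\frac\theta{\sqrt{1-q^2}}\Big).
\]
For $|q|\ge1/2$ this is at most $CK^2\Lambda(q)/\log(1/\theta)$, as one sees by considering $1-q^2\le\theta$ and $1-q^2>\theta$ separately. The bound extends to $|q|<1/2$ because $\E[\Phi_2\Phi_2']/q^2$ increases with $|q|$. We can thus ensure $\E[\Phi_0\Phi_0']\le0.001\Lambda(q)$.

\emph{The odd term.} Let $q_0=0.06/(\sum_p\bar\alpha_p)^2$. Set $\mu_p=\alpha_pq^p/(1+q^p)$ if $q\ge q_0$, and $\mu_p=0$ otherwise. Let $N=\sum_p\mu_p(\Psi_p+\Psi_p')$. Let $W_\ell$ be the value of
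\[
(1+\eps a_\ell\Phi)(1+\eps a_\ell\Phi')e^{-\eps a_\ell N}
\]
at $(\xi_\ell,t_\ell,t'_\ell)$, and put $E_0=2\sum_p\mu_p(\E[\Phi\Psi_p]+\eta)$. Since $\mu_p\ge0$, we have $\one_{T_x}\one_{T_y}\le\exp(dE_0-\eps\sum_\ell a_\ell N(\xi_\ell,t_\ell,t'_\ell))$. Lemma \ref{lem:pair} then gives
\begin{equation}\label{eq:factor}
\E[L_x\one_{T_x}L_y\one_{T_y}]\le C_\theta\,e^{dE_0}\Big(\prod_\ell\E W_\ell\Big)\,\E_*e^{d\Lambda(R)/2},\qquad R=\frac1k\sum_\ell\sigma_\ell\sigma'_\ell.
\end{equation}
Here $\E_*$ refers to the product measure with density proportional to $\prod_\ell W_\ell$. We claim that
\begin{equation}\label{eq:odd}
e^{dE_0}\prod_\ell\E W_\ell\le e^{0.245\,d\Lambda(q)}.
\end{equation}

If $q<q_0$, then $E_0=0$ and $\E W_\ell=1+\eps^2\E[\Phi\Phi']$. The function $\Phi_1$ has only odd Hermite degrees $p\ge3$ in $t$, and $\E\Phi_1^2\le4(\sum_p\bar\alpha_p)^2$. So $\E[\Phi_1\Phi_1']\le\max(q,0)^3\,\E\Phi_1^2\le0.24\Lambda(q)$. As $k\eps^2=d$, this proves \eqref{eq:odd}.

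If $q\ge q_0$, we expand
\[
\E W_\ell=1+\eps^2\,\E\big[\Phi\Phi'-(\Phi+\Phi')N+N^2/2\big]+O_\theta(\eps^3).
\]
Replace each $\Psi_p$ by $-\xi h_p(t)$, at a cost $O(\eta)$ whose constant depends only on the $\bar\alpha_p$. The logarithm of the left side of \eqref{eq:odd}, divided by $d$, is then at most
\[
\sum_p\big(\alpha_p^2q^p-2\alpha_p\mu_pq^p+\mu_p^2(1+q^p)\big)+0.001\Lambda(q)+O(\eta)+O_\theta(\eps).
\]
The sum equals $\sum_p\alpha_p^2q^p/(1+q^p)\le0.24\Lambda(q)$. Since $\Lambda(q)\ge q_0^2$, we obtain \eqref{eq:odd} for small $\eta$ and $\eps$.

\emph{The last factor.} Let $\bar R=\E_*R$. We have $\bar R=\E[\sigma(t)\sigma(t')]+O_\theta(\eps|q|)$. For $q\ge q_0$ this is immediate from $W_\ell=1+O_\theta(\eps)$. For $q<q_0$, the definition of $\sigma_\ell$ makes $\sigma_\ell(1+\eps a_\ell\Phi)$ centered given $\xi_\ell$. So is $\sigma(t_\ell)$, and the two differ by $O_\theta(\eps)$. The estimate follows from $\E W_\ell=1+O_\theta(\eps^2)$ and from the Hermite bound $|\E[F_1(\xi,t)F_2(\xi,t')]|\le|q|\,\|F_1\|_2\|F_2\|_2$, valid for functions centered given $\xi$.

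Now $|\E[\sigma(t)\sigma(t')]|\le(1-\omega)^4|\rho(q)|$ and $|\rho(q)|\ge2|q|/\pi$. Hence $|\bar R|\le(1-\omega)|\rho(q)|$ for small $\eps$. Since $|R|\le1-\omega/2$, Taylor's formula gives
\[
\Lambda(R)\le\Lambda(\bar R)+\omega\bar R^2+C_\theta(R-\bar R)^2\le\Lambda(\rho(q))+C_\theta(R-\bar R)^2.
\]
The second inequality uses $\Lambda(\bar R)\le(1-\omega)^2\Lambda(\rho(q))$ and $\bar R^2\le\Lambda(\rho(q))$. By Hoeffding's inequality, $\E_*e^{C_\theta d(R-\bar R)^2}\le2$ for small $\eps$. With Lemma \ref{lem:budget} we get $\E_*e^{d\Lambda(R)/2}\le2e^{d\Lambda(q)/4}$.

Altogether \eqref{eq:factor} is at most $C_\theta(1-q^2)^{-0.495d}$. The density of $q$ is at most $C\sqrt d(1-q^2)^{(d-4)/2}$, so
\[
\E L^2\le C_\theta\sqrt d\int_{-1}^1(1-q^2)^{0.005d-2}\,dq\le C_\theta.
\]
\end{proof}

Next we describe the planted landscape. Let $m_x=\min\{H(x+\theta z):z\perp x,\ \|z\|\le1\}$.

\begin{lemma}\label{lem:well}
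If $K$ is large and then $\theta$ is small, the following holds with $\Q_x$-probability at least $0.9$. We have $|m_x-\lambda|\le\lambda_0/4$, and
\begin{equation}\label{eq:wall}
H(x+\theta z)\ge m_x+\theta^{3/2}\qquad\text{for all }z\perp x\text{ with }1/2\le\|z\|\le1.
\end{equation}
\end{lemma}
\begin{proof}
We intersect finitely many events, each of $\Q_x$-probability tending to one as $\eps\to0$ and $d\to\infty$.

\emph{Removing the shift in \eqref{eq:decouple}.} Boolean combinations of four half-spaces form a class of VC dimension $O(d)$. Consider the event that, for every such set, the fraction of rows $g_\ell$ in it is within $\theta^2$ of its Gaussian measure. By the Vapnik--Chervonenkis inequality, it fails with $\P$-probability at most $e^{-c\theta^4k}$ when $\eps$ is small. Direct integration gives $\E L_x^2\le e^{C_\theta d}$. By Cauchy--Schwarz, we may therefore assume the event under $\Q_x$ too.

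We may also assume $\|b'\|\le2$. Indeed, its components along $\hat b$ and $x$ are centered with variance $O(1/d)$ by \eqref{eq:mean}. Its component in $V$ is conditionally a centered Gaussian with covariance at most $\mI/d$.

Let $1\le\|y\|\le2$, so that $|(b-b')\cdot y|\le7$. For $|u|\le7$, the derivative in $u$ of $(kd)^{-1/2}\sum_\ell a_\ell|g_\ell\cdot y+\eps a_\ell u|$ is $k^{-1}\sum_\ell\sign(g_\ell\cdot y+\eps a_\ell u)$. This is $O(\theta^2)$, because each half-space $\{g:\pm g\cdot y>7\eps\}$ contains a fraction $1/2-O(\theta^2)$ of the rows. Thus
\begin{equation}\label{eq:noshift}
H(y)=b\cdot y+\frac1{\sqrt{kd}}\sum_\ell a_\ell|g_\ell\cdot y|+O(\theta^2).
\end{equation}
In particular, \eqref{eq:mean} gives $H(x)=\lambda+O(K\sqrt\theta)$.

Let $J(t,u)=|t+\theta u|-|t|-\theta u\sign(t)$, and let $\zeta$ be the unit vector $(a_\ell\sign(t_\ell)/\sqrt k)_\ell$. For $z\perp x$ with $\|z\|\le1$, \eqref{eq:noshift} gives
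\begin{equation}\label{eq:expand}
H(x+\theta z)-H(x)=\theta z\cdot\Big(b+\frac{G^\top\zeta}{\sqrt d}\Big)+\frac1{\sqrt{kd}}\sum_\ell a_\ell J(t_\ell,g_\ell\cdot z)+O(\theta^2).
\end{equation}

\emph{The linear term.} By \eqref{eq:cancel} and \eqref{eq:mean}, the component of $b+G^\top\zeta/\sqrt d$ along $\hat b$ is centered with variance $O(1/d)$. Its component in $V$ is conditionally $\cN(0,(1-(v\cdot\zeta)^2)\mI/d)$. By the choice of $\omega$ and Chebyshev's inequality, we may assume $v\cdot\zeta\ge1-\theta^2/2$. So the linear term in \eqref{eq:expand} is $O(\theta^2)$, uniformly in $z$.

\emph{The remainder.} The function $J(t,\cdot)$ is nonnegative and $2\theta$-Lipschitz, and it vanishes where $\theta|u|\le|t|$. We may assume $\|\tilde U^\top v\|\le2\sqrt d$. Then \eqref{eq:sample} gives $\|g_\ell-\tilde g_\ell\|\le2\eps$. Replacing $g_\ell$ by $\tilde g_\ell$ in the remainder changes it by at most
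\[
\frac{4\theta}k\,\#\{\ell:|g_\ell\cdot x|\le\theta(|g_\ell\cdot z|+2\eps)\}=O(\theta^2),
\]
where we used the VC event once more.

Under the Gaussian law, $t=g\cdot x$ is independent of $g\cdot z$ and $g\cdot z'$ for $z,z'\perp x$. Hence, for $z,z'$ in the unit ball and $p\ge2$,
\[
\E|J(t,g\cdot z)-J(t,g\cdot z')|^p\le(2\theta)^p\,\theta\,\E\big[|g\cdot(z-z')|^p(|g\cdot z|+|g\cdot z'|)\big]\le p!\,\theta\,(C\theta\|z-z'\|)^p.
\]
The rows $\tilde g_\ell$ are independent, with densities at most $3/2$ relative to this law. For $\eps\le\sqrt\theta$ and $u\ge1$, \eqref{eq:bern} therefore bounds the centered increments of the remainder by $C\theta^{3/2}u\|z-z'\|$, except with probability $2e^{-ud}$. The remainder vanishes at $z=0$, so by Lemma \ref{lem:chain} it is uniformly within $C\theta^{3/2}$ of its mean.

Since $\E J\le2\theta^2$, \eqref{eq:mean} shows that this mean is $\E[\Phi_2J]+O(\theta^2)$. If $\|z\|\ge1/2$, the event $\{0<t\le\theta,\ g\cdot z\le-2\}$ has probability at least $c\theta$, and $J\ge2\theta$ on it. Hence
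\[
\E[\Phi_2J]\ge K\theta^{-1/2}\big(c\theta^2\one\{\|z\|\ge1/2\}-2\theta^3\big).
\]
Returning to \eqref{eq:expand}, we find for all $z\perp x$ with $\|z\|\le1$ that
\[
H(x+\theta z)-H(x)\ge\theta^{3/2}\big(cK\one\{\|z\|\ge1/2\}-C-2K\theta\big),
\]
where $c,C$ do not depend on $K$ or $\theta$. Take $K=(C+2)/c$ and $\theta\le1/(2K)$. This gives \eqref{eq:wall}. It also gives $m_x=H(x)+O(\theta^{3/2})=\lambda+O(K\sqrt\theta)$, which proves the other claim for small $\theta$.
\end{proof}

All the constants are now fixed. Lemma \ref{lem:well} locates the bottom of the well only up to a constant, whereas we need precision $d^{-1/2}$. We obtain it by tuning $\lambda$.

\begin{lemma}\label{lem:level}
For every $|h|\le\lambda_0/2$ there is $\lambda\in[-\lambda_0,\lambda_0]$ such that, for all unit $x\perp b$,
\[
\Q_x\big(|m_x-h|\le C_\theta/\sqrt d\big)\ge0.9.
\]
\end{lemma}
\begin{proof}
View $m_x$ as a function of the pairs $(\xi_\ell,t_\ell)$ and of $\tilde U$. The density of each pair relative to the Gaussian law lies in $[1/2,3/2]$. By comparison with the Gaussian Poincar\'e inequality and tensorization, the joint law satisfies a Poincar\'e inequality with constant $3$.

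The vector $v$ is a $C_\theta/\sqrt k$-Lipschitz function of the pairs, $\|v\|\le1-\omega/2$, and $m_x$ is $2/\sqrt d$-Lipschitz in $G$. By \eqref{eq:sample}, the gradient of $m_x$ has norm at most $C_\theta d^{-1/2}(1+\|\tilde U\|/\sqrt k)$. Hence $m_x$ has variance at most $C_\theta/d$ under $\Q_x$.

By rotational invariance, the mean of $m_x$ does not depend on $x$. It is continuous in $\lambda$ by dominated convergence. Lemma \ref{lem:well} and the variance bound show that it is at least $\lambda_0/2$ at $\lambda=\lambda_0$, and at most $-\lambda_0/2$ at $\lambda=-\lambda_0$. Choose $\lambda$ for which the mean equals $h$, and apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Let $C_0\ge1$ bound the constants $C_\theta$ of Lemmas \ref{lem:second} and \ref{lem:level}. Put
\[
\Delta=\sqrt{2\log(4C_0)}+\sqrt{2\log(2/\gamma)},\qquad h=\frac{C_0+2\Delta+1}{\sqrt d}.
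\]
As $d\ge C\log(2/\gamma)$, we have $h\le\lambda_0/2$ and $4\Delta/\sqrt d<\theta^{3/2}$, and the conditions on $a,b$ fail with probability at most $\gamma/2$. Take $\lambda$ from Lemma \ref{lem:level}. Let $\mathcal E$ be the closed set of matrices for which some unit $x\perp b$ satisfies both \eqref{eq:wall} and $|m_x-h|\le C_0/\sqrt d$. By Lemmas \ref{lem:well} and \ref{lem:level}, $\Q_x(T_x\cap\mathcal E)\ge1/2$ for each $x$, so $\E[L\one_{\mathcal E}]\ge1/2$.

By Lemmas \ref{lem:transfer} and \ref{lem:second}, a standard Gaussian $G$ is within distance $\Delta$ of $\mathcal E$ with probability at least $1-\gamma/2$. Such a change of matrix moves $H$ by at most $2\Delta/\sqrt d$ on the ball of radius $2$. So for $G$ itself there is a unit $x$ with $0<m_x\le2h$, and the minimum $m_x$ is attained at a point $y_*=x+\theta z_*$ with $\|z_*\|<1/2$.

If $\|\delta\|\le\theta/4$, then $y_*+\delta=(1+\delta\cdot x)(x+\theta z)$ with $z\perp x$ and $\|z\|\le\frac{3/4}{1-\theta/4}\le1$. Since $H$ is positively homogeneous,
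\[
H(y_*+\delta)\ge(1-\theta/4)\,m_x\ge H(y_*)/2.
\]
Finally $1\le\|y_*\|\le2$. The input $\sqrt d\,y_*/\|y_*\|$ therefore has a positive output, at most $2h\sqrt d\le C\sqrt{\log(2/\gamma)}$, and keeps half of it on a ball of radius $\theta\sqrt d/8$.
\end{proof}

\end{document}
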